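\documentclass{llncs}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithmic}
\usepackage{algorithm}

\begin{document}
\mainmatter
\title{Quartet phylogeny when most answers may be wrong}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine how far a phylogeny on $n$ taxa can be narrowed down when each quartet is corrupted independently with a fixed probability $p\in[1/2,2/3)$ and the corrupted answers are arbitrary. The shortest list that contains the true tree with high probability has size $(1+o(1))\frac{1}{n-1}\binom{2n-4}{n-2}$, for every $p$ in this range. The lower bound is an example, which also shows that the guarantees of Brown and Truszkowski cannot be extended to $p=1/2$. The upper bound is a polynomial-time algorithm that outputs an implicit description of the list. If error-free quartet queries are also available, then $2n-O(\log n)$ of them are needed to find the true tree with high probability, and $(3+o(1))n$ suffice, in $O(n\,\mathrm{polylog}\,n)$ time.
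\end{abstract}

\section{Introduction}

Quartet methods tolerate errors because their input is redundant: two different phylogenies on $n$ taxa disagree on at least $n-3$ quartets. Brown and Truszkowski~\cite{BT} use this redundancy to recover the true tree in $O(n\log n)$ time, with high probability, when each quartet errs independently with a small enough constant probability $p$. Their analysis does not depend on which wrong topology is reported. This matters in practice, where errors such as long branch attraction favour one wrong topology over the other.

Their arguments rely on correct answers outnumbering wrong ones, so they stop at $p=1/2$. But a quartet has three topologies, and the answers remain informative until $p=2/3$. We find what can be recovered in between. Let
\[
\kappa_{n-1}=\frac{1}{n-1}\binom{2n-4}{n-2}=\Theta(4^n n^{-3/2})
\]
be the Catalan number that counts the triangulations of an $n$-gon. For fixed $p$, and in the worst case over the tree and the corrupted answers, the best possible probability of returning the true tree is as follows.
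\begin{center}
\begin{tabular}{|c|c|c|}
\hline
$p<1/2$ & $1/2\le p<2/3$ & $p\ge 2/3$\\ \hline
\ $1-o(1)$\ & \ $(1+o(1))/\kappa_{n-1}$\ & \ $1/(2n-5)!!$\ \\ \hline
\end{tabular}
\end{center}
The first entry is from~\cite{BT}. The last holds because the answers can be made uniformly random. The middle entry is our main result: a list of $(1+o(1))\kappa_{n-1}$ trees captures the true tree with high probability, and no asymptotically shorter list does. Of the $\Theta(n\log n)$ bits that describe a phylogeny, all but about two per taxon survive. We also show that the missing bits can be supplied by $\Theta(n)$ error-free queries, in nearly linear time.

After reviewing related work and giving definitions, we present the lower bound. We then prove the upper bound in an idealized setting where one false topology of each triple is known, and extend it to noisy quartets. Finally, we give the algorithm that uses error-free queries.

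\section{Related work}

With error-free data, $\Theta(n\log n)$ queries are necessary and sufficient; see Kannan {\it et al.}~\cite{KLW} and Brodal {\it et al.}~\cite{BFPO}. Wu {\it et al.}~\cite{Wu} studied independent quartet errors. Brown and Truszkowski~\cite{BT} analyse their algorithm for $(1-p)^3>1/2$ and sketch an extension by majority voting. They also prove that the tree agreeing with the most quartets is correct with high probability. That theorem is stated without a bound on $p$; its proof applies for $p<1/2$.

Emamjomeh-Zadeh and Kempe~\cite{EK} use $O(n\log n)$ rooted triple queries with adversarial wrong answers, for $p<1/2$, when queries can be repeated. Arvanitakis {\it et al.}~\cite{ACLM} recover the tree approximately from $O(n)$ random quartets for every $p<2/3$, provided the two wrong topologies are equally likely. Our lower bound uses biased errors and does not apply to that model. We know of no earlier guarantee for arbitrary wrong answers with $p\ge1/2$.

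Bandelt and Dress studied set systems that exhibit at most two topologies on each triple ({\em weak hierarchies}~\cite{BD89}) or on each quartet ({\em weakly compatible splits}~\cite{BD92}). They proved quadratic bounds on the number of sets, attained by intervals and by circular arcs. We count whole trees instead. Our Theorem~\ref{thm-convex} does this for weak hierarchies; we have not seen it stated, though its proof is short. The main difficulty comes afterwards. No single answer is reliable and no query can be repeated, so the data do not hand us such a system. He {\it et al.}~\cite{He} study the related problem of finding one tree that avoids forbidden triples. Dynamic programming over a given family of splits is due to Bryant and Steel~\cite{BS}.

Charikar {\it et al.}~\cite{CSV} proposed returning a list, or consulting a little trusted data, for learning problems in which most of the data are corrupted. Our last algorithm follows the plan of sampling, routing and repairing that Gu and Xu~\cite{GX} use for noisy sorting. Its analysis uses backwards analysis~\cite{Seidel} and a leave-one-out argument like that of Kane {\it et al.}~\cite{KLMZ}.

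\section{Definitions}

A {\em phylogeny} $T$ is an unrooted binary tree whose leaves are a set $X$ of $n$ taxa. Deleting an edge divides $X$ into two {\em sides}; there are fewer than $4n$ sides in all. The topology of $T$ on $\{a,b,c,d\}$ is $ab|cd$ if some side contains $a,b$ but neither $c$ nor $d$. In a rooted tree, the {\em cluster} of a node is the set of taxa below it.

In our error model, each set of four taxa is independently {\em corrupted} with probability $p$, and is otherwise {\em clean}. A {\em table} reports one topology for each such set. On clean sets it agrees with $T$. On corrupted sets it is filled in by an arbitrary, possibly random, {\em error rule}, which may see $T$ and all the corrupted sets. The table is fixed before the algorithm starts, an entry is read in $O(1)$ time, and $p$ is a known constant. A {\em trusted query} returns the true topology of four taxa; these are available only where we say so. ``With high probability'' means with probability $1-o(1)$, uniformly over trees and error rules.

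We write $\kappa_m$ for the number of plane rooted binary trees with $m$ leaves, so that $\kappa_1=1$ and $\kappa_m=\sum_{i=1}^{m-1}\kappa_i\kappa_{m-i}$.

A family of sets {\em shatters} a set $W$ if every subset of $W$ is the intersection of $W$ with a member. By Sauer's lemma~\cite{Sauer}, a family of subsets of a $t$-element set that shatters no set of size $j+1$ has at most $(t+1)^j$ members.

\subsection{Middles and convex sets}

Although we cannot identify true topologies by voting, we will be able to rule out false ones. We record such exclusions as follows.

\begin{definition}
A {\em middle function} on a set $Y$ designates one element of each triple in $Y$ as its {\em middle}. A set $S\subseteq Y$ is {\em convex} if it contains the middle of every triple whose other two elements it contains. A rooted binary tree on $Y$ is {\em convex} if all of its clusters are. An element of a set $S$ is {\em extreme} in $S$ if it is not the middle of any triple contained in $S$.
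\end{definition}

Thus, making $b$ the middle of $\{a,b,c\}$ rules out the rooted topology $ac|b$. Restricting a convex set or tree to a subset of $Y$ preserves convexity. Every set has at most two extreme elements, since one of any three is their middle.

\section{A lower bound}

Arrange the taxa on a circle, and call a phylogeny {\em circular} if each of its sides is an arc. Circular phylogenies are dual to the triangulations of an $n$-gon, so there are $\kappa_{n-1}$ of them.

\begin{theorem}\label{thm-lower}
Let $p\ge1/2$. There is an error rule, under which the answers are independent and each is wrong with probability exactly $p$, with the following property. If an algorithm reads the whole table, makes at most $t$ trusted queries and outputs at most $L$ trees, then for some $T$ its output contains $T$ with probability at most $2^tL/\kappa_{n-1}$.
\end{theorem}

\begin{proof}
Choose $T$ uniformly among circular phylogenies. For $a,b,c,d$ in circular order, the true topology is $ab|cd$ or $ad|bc$. If this set is corrupted, report the other of these two with probability $(1-p)/p$, and report $ac|bd$ otherwise. Then $ab|cd$ and $ad|bc$ are each reported with probability $1-p$, whichever is true. So the table is independent of $T$.

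Fix the table and the random choices of the algorithm. Each trusted query has two possible answers, so there are at most $2^t$ possible outputs. Together they contain at most $2^tL$ of the $\kappa_{n-1}$ equally likely trees. \qed
\end{proof}

The next three sections show that, for $t=0$ and $p<2/3$, this example is asymptotically the worst one.

\section{A bound for error-free exclusions}

In a metric space with distance $\delta$, the point $b$ is {\em between} $a$ and $c$ if $\delta(a,c)=\delta(a,b)+\delta(b,c)$. We use a classical theorem of Menger.

\begin{lemma}[\cite{Menger}; see also \cite{RR}]\label{lem-menger}
Suppose that among any three points of a finite metric space, one is between the other two. Then either the space is isometric to a subset of the line, or it consists of four points that can be ordered cyclically so that each is between its two neighbours.
\end{lemma}

A {\em bipartition} has two nonempty parts. It {\em isolates} $b$ in the triple $\{a,b,c\}$ if $b$ lies in one part and $a,c$ lie in the other. A set of bipartitions is a {\em chain} if we can choose one part from each so that the chosen parts are nested.

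\begin{lemma}\label{lem-chain}
Let $\mathcal B$ be a set of at least three bipartitions of a finite set. If every triple has an element that no member of $\mathcal B$ isolates, then $\mathcal B$ is a chain.
\end{lemma}

\begin{proof}
Let $\delta(a,b)$ count the members of $\mathcal B$ separating $a$ from $b$, and identify elements at distance zero. Then $b$ is between $a$ and $c$ exactly when no member isolates $b$ in $\{a,b,c\}$, so Lemma~\ref{lem-menger} applies. In the four-point case, no member separates a point from both of its neighbours. Only two bipartitions have this property, so that case does not occur. Hence the points lie on a line, and every member separates an initial segment from the rest. \qed
\end{proof}

\begin{theorem}\label{thm-convex}
For any middle function on a set $Y$ of $m$ taxa:
\begin{enumerate}
\item There are at most $(m+1)^2$ convex sets, and they can be listed in polynomial time.
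\item For each $j$, at most two bipartitions of $Y$ into convex sets have a part of size $j$.
\item There are at most $\kappa_m$ convex trees.
\end{enumerate}
\end{theorem}

\begin{proof}
The convex sets shatter no triple, so Sauer's lemma bounds their number. To list them, add the taxa one at a time, testing both extensions of each convex set found so far.

Let $\mathcal B$ be the set of bipartitions of $Y$ into two convex sets. None isolates the middle of a triple. By Lemma~\ref{lem-chain}, either $|\mathcal B|\le2$ or $\mathcal B$ is a chain. The nested parts of a chain have distinct sizes, which gives the second claim.

The third claim is clear for $m\le2$. For $m\ge3$, induction bounds the number of convex trees by $\sum_{\{A,B\}\in\mathcal B}\kappa_{|A|}\kappa_{|B|}$. If $\mathcal B$ is a chain, these are distinct terms of the recurrence for $\kappa_m$. Otherwise there are at most two terms. Grafting one plane tree onto the leftmost leaf of another shows that $\kappa_i\kappa_{m-i}\le\kappa_{m-1}$, so the sum is at most $2\kappa_{m-1}\le\kappa_m$. \qed
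\end{proof}

\section{Obtaining exclusions from noisy answers}

From now on $p<2/3$ is fixed and $n$ is sufficiently large. Put $\epsilon=2/3-p$ and $s=\lceil20\epsilon^{-2}\ln n\rceil$. By Hoeffding's inequality, for any $N$ given sets of four taxa,
\begin{equation}\label{eq-hoeffding}
\Pr[\text{at most $N/3$ of them are clean}]\le e^{-2\epsilon^2N}\le n^{-40N/s}.
\end{equation}

For disjoint nonempty sets $A,B,C,D$, we say that $AB|CD$ is {\em supported} if the table reports $ab|cd$ for more than a third of the tuples in $A\times B\times C\times D$. We write a singleton as its element. All of our exclusions come from one fact:
\begin{equation}\label{eq-three}
AB|CD,\quad AC|BD\quad\text{and}\quad AD|BC\quad\text{cannot all be supported.}
\end{equation}

\subsection{Voting over outgroups}

A nonempty set $P\subset X$ defines a middle function on $X\setminus P$. Using~(\ref{eq-three}), name the elements of each triple $a,b,c$ so that $ac|bP$ is not supported, breaking ties by a fixed rule, and make $b$ the middle. We call the resulting convex sets and trees {\em $P$-convex}.

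\begin{lemma}\label{lem-pool}
Let $P$ be chosen independently of the corruptions, with $|P|\ge s$. With probability at least $1-n^{-37}$, every side of $T$ disjoint from $P$ is $P$-convex.
\end{lemma}

\begin{proof}
By (\ref{eq-hoeffding}), with this probability every triple $\{a,b,c\}$ outside $P$ forms a clean set with more than a third of the taxa $o\in P$. Suppose a side disjoint from $P$ contains $a$ and $c$ but not $b$. Then the true topology is $ac|bo$ for every $o\in P$. So $ac|bP$ is supported, and $b$ is not the middle. \qed
\end{proof}

Once we know an edge of $T$ with two large sides, each side can act as $P$ for the other, and Theorem~\ref{thm-convex} bounds the number of ways to complete the tree. It remains to limit the choices for that edge.

\subsection{Finding candidate sides}

Fix a set $W$ of $2s$ taxa. Let $\mathcal F$ contain every set that is $P$-convex for some $P\subset W$ of size $s$, together with the complements in $X$ of these sets. By Theorem~\ref{thm-convex}, $|\mathcal F|\le2\cdot4^s(n+1)^2$, which is polynomial in $n$, and $\mathcal F$ can be computed in polynomial time. Call a set {\em simple} if it is a singleton or an intersection of at most ten members of $\mathcal F$. In particular, the cells of the Venn diagram of at most ten members are simple.

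\begin{definition}\label{def-candidate}
A set $S\in\mathcal F$ with $n/3\le|S|\le n/2$ is a {\em candidate} if the following holds for both $Y=S$ and $Y=X\setminus S$. For all disjoint nonempty simple sets $A,B\subseteq Y$ and $C,D\subseteq X\setminus Y$, the topology $AB|CD$ is supported whenever
\begin{enumerate}
\item[(i)] at least two of the four sets have size at least $s$, or
\item[(ii)] $B$, $C$ and $D$ are singletons and $|A|\ge(1-\epsilon/4)|Y|$.
\end{enumerate}
\end{definition}

There are polynomially many simple sets, so the candidates can be found in polynomial time.

\begin{lemma}\label{lem-true}
With high probability, every side of $T$ with size in $[n/3,n/2]$ is a candidate.
\end{lemma}

\begin{proof}
For each edge of $T$, one of its sides contains $s$ taxa of $W$. Applying Lemma~\ref{lem-pool} to one such set per edge shows that all sides lie in $\mathcal F$ with high probability.

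When $Y$ is a side, every clean tuple in Definition~\ref{def-candidate} is reported as $ab|cd$. So it suffices to show that more than a third of the tuples are clean. We do this for all choices of $A,B,C,D$, simple or not.

For (i), there are at most $(n+1)^{4t}$ choices in which the largest set has size $t$, and each gives at least $st$ tuples. By (\ref{eq-hoeffding}), the failure probability is at most $\sum_{t\ge1}(n+1)^{4t}n^{-40t}=o(1)$.

For (ii), fix a side $Y$ with $|Y|\ge n/3$ and taxa $b\in Y$ and $c,d\notin Y$. Except with probability $e^{-\Omega(n)}$, the set $\{a,b,c,d\}$ is clean for at least $(1/3+\epsilon/2)|Y|$ of the taxa $a\in Y\setminus\{b\}$. Any $A$ as in (ii) contains at least $(1/3+\epsilon/4)|Y|>|A|/3$ of these. There are only $O(n^4)$ choices of $Y,b,c,d$. \qed
\end{proof}

\section{Matching the lower bound}

We can now describe the list.

\begin{algorithm}
\caption{ListTrees($X$)}\label{alg-list}
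\begin{algorithmic}
\STATE Compute $\mathcal F$ and the candidates.
\FORALL{candidates $A$}
\STATE Store the $(X\setminus A)$-convex subsets of $A$ and the $A$-convex subsets of $X\setminus A$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

An {\em entry} of the list consists of a candidate $A$, an $(X\setminus A)$-convex tree on $A$, and an $A$-convex tree on $X\setminus A$ in which both children of the root have clusters of size at most $|A|$. It represents the phylogeny obtained by joining the two roots with an edge. Dynamic programming over the stored sets counts the entries, and samples one uniformly, in polynomial time.

\begin{theorem}\label{thm-main}
Fix $p<2/3$. Algorithm~\ref{alg-list} runs in polynomial time, with exponent depending on $p$. Its list has at most $(1+O(n^{-1/40}))\kappa_{n-1}$ entries for every table, and contains $T$ with high probability.
\end{theorem}

Put $r=n^{0.95}$ and $M=\lceil n^{0.2}\rceil$. The theorem rests on the following lemma, which we prove in the next subsection. It says that there are hardly more candidates of a given size than there are arcs of that size on a circle.

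\begin{lemma}\label{lem-few}
For every table, the number $N_k$ of candidates of size $k$ is at most $2n+4M$. If $k\le n/2-4r$, it is at most $n+4M$.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm-main}]
We have already bounded the running time. Every phylogeny has a {\em centroid}, an internal node whose three branches each hold at most $n/2$ taxa. Let $A$ be the largest branch at a centroid of $T$. With high probability, $A$ is a candidate by Lemma~\ref{lem-true}, and the rooted subtrees on $A$ and $X\setminus A$ are convex by Lemma~\ref{lem-pool}. Then $T$ is on the list.

To count the entries, give each a {\em profile} $(k,i,j)$, where $k=|A|$ and $i\ge j$ are the sizes of the two clusters below the root of the second tree. Thus $n/2\ge k\ge i\ge j\ge1$ and $k+i+j=n$. By Theorem~\ref{thm-convex}, at most $2N_k\kappa_k\kappa_i\kappa_j$ entries have this profile.

Call the profile {\em regular} if $k>i>j$ and $k\le n/2-4r$. In this case, exactly $2n\kappa_k\kappa_i\kappa_j$ circular phylogenies have a centroid with branch sizes $k,i,j$. Indeed, the centroid is unique because $k<n/2$, there are $n$ positions for the largest arc, and there are two orders for the others. Different regular profiles give different phylogenies, so by Lemma~\ref{lem-few},
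\[
\sum_{\text{regular}}2N_k\kappa_k\kappa_i\kappa_j
\le\Bigl(1+\frac{4M}{n}\Bigr)\sum_{\text{regular}}2n\kappa_k\kappa_i\kappa_j
\le\Bigl(1+\frac{4M}{n}\Bigr)\kappa_{n-1}.
\]

Every profile has $k\ge n/3$ and $i\ge n/4$. Since $\kappa_m=\Theta(4^mm^{-3/2})$ and $N_k=O(n)$, each contributes $O(\kappa_{n-1}n^{-1/2}j^{-3/2})$ entries. For a given $j$ we have $(n-j)/2\le k\le n/2$, so there are $O(j)$ profiles, and at most $4r+3$ of them are irregular. The irregular profiles therefore contribute
\[
O\Bigl(\kappa_{n-1}n^{-1/2}\sum_{j\ge1}\min(j,r)\,j^{-3/2}\Bigr)
=O\bigl(\kappa_{n-1}\sqrt{r/n}\bigr)=O(\kappa_{n-1}n^{-1/40})
\]
entries in all. \qed
\end{proof}

\begin{corollary}
Fix $p\in[1/2,2/3)$. Lists of size $(1+o(1))\kappa_{n-1}$ suffice, and lists of size $(1-o(1))\kappa_{n-1}$ are necessary, to contain $T$ with high probability. The best worst-case probability of returning $T$ itself is $(1+o(1))/\kappa_{n-1}$.
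\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm-main} with Theorem~\ref{thm-lower} for $t=0$. To return a single tree, sample an entry uniformly. \qed
\end{proof}

\subsection{There are few candidates of each size}

Fix $k$, and let $\mathcal C$ be the family of candidates of size $k$. The distance between two members is the size of their symmetric difference. In this metric, $S$ is between $U$ and $V$ exactly when $U\cap V\subseteq S\subseteq U\cup V$. We first show that $\mathcal C$ looks like a line at short distances.

\begin{lemma}\label{lem-local}
If three members of $\mathcal C$ are pairwise within distance $100r$, then one is between the other two.
\end{lemma}

\begin{proof}
Call them $S_1,S_2,S_3$. Let $I$ be their intersection and $J$ the complement of their union. Then $I$ contains all but $o(n)$ taxa of each $S_i$, and $J$ contains all but $o(n)$ taxa of each $X\setminus S_i$. So both can serve as $A$ in condition (ii).

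Suppose each $S_i$ contains a taxon $a_i$ that the other two sets omit. By (ii), $Ia_1|a_2a_3$, $Ia_2|a_1a_3$ and $Ia_3|a_1a_2$ are all supported, contrary to (\ref{eq-three}). So we may assume $S_1\subseteq S_2\cup S_3$. The same argument with $J$ shows that it is impossible for each $S_i$ to omit a taxon that the other two contain.

The sets are distinct and have equal size, so $S_1\setminus S_2$ is nonempty. It lies in $S_3$, so its taxa are omitted only by $S_2$. Likewise, some taxon is omitted only by $S_3$. Hence no taxon is omitted only by $S_1$, which means $S_2\cap S_3\subseteq S_1$. \qed
\end{proof}

The next lemma uses Dudley's sampling argument~\cite{Dudley}.

\begin{lemma}\label{lem-packing}
There are no $M$ members of $\mathcal C$ at pairwise distance greater than $r$.
\end{lemma}

\begin{proof}
Suppose there are. For every three of them, delete all cells of their Venn diagram that have fewer than $s$ taxa, with sizes measured in $X$. At most $8sM^3\le r/2$ taxa are deleted. Let $Z$ be the set of remaining taxa.

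The $M$ sets shatter no $\{a,b,c,d\}\subseteq Z$. Otherwise, take three of them that meet it in $\{a,b\}$, $\{a,c\}$ and $\{a,d\}$. The four taxa lie in distinct cells $A,B,C,D$ of the Venn diagram of these three sets, each of size at least $s$. By (i), all three topologies on $A,B,C,D$ are supported, contrary to (\ref{eq-three}).

Any two of the $M$ sets differ on at least $r/2$ taxa of $Z$. A sample of $t=\lceil2(n/r)\ln n\rceil$ independent uniform taxa of $Z$ fails to distinguish some pair with probability at most $M^2/n<1$. Fix a sample that distinguishes every pair. Sauer's lemma gives $M\le(t+1)^3=O(n^{0.15}\log^3n)$, a contradiction. \qed
\end{proof}

As an arc slides once around a circle, each taxon enters it once and leaves it once. We finish by showing that candidates behave in much the same way.

\begin{proof}[of Lemma~\ref{lem-few}]
Join two members of $\mathcal C$ by a {\em link} if their distance is at most $r$ and no third member is between them. By induction on distance, any two members within distance $r$ are connected by links. By Lemma~\ref{lem-packing}, there are fewer than $M$ components. Discard the components with at most four members, and let $E$ be the number of remaining links. Then $N_k\le E+4M$.

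A link {\em flips} the taxa in the symmetric difference of its ends. The ends have equal size, so each link flips at least two taxa. It suffices to show that each taxon is flipped by at most four remaining links, and by at most two if $k\le n/2-4r$.

\smallskip\noindent{\em Links that flip the same taxon are far apart.} Suppose that distinct remaining links $e$ and $f$ have ends within distance $20r$. Take a connected set of five members that includes both ends of $e$, and add the ends of $f$. These sets are pairwise within distance $100r$, so by Lemmas~\ref{lem-local} and~\ref{lem-menger} they lie isometrically on a line. By our description of betweenness, each taxon changes its membership at most once along this line. The links $e$ and $f$ join different consecutive pairs, so they flip no common taxon.

\smallskip\noindent{\em Far-apart links give three bipartitions that are not a chain.} Suppose that $x$ is flipped by remaining links $e_1,\dots,e_q$, where $q=3$ if $k\le n/2-4r$ and $q=5$ otherwise. In the Venn diagram of their $2q$ ends, let $Z$ be the union of the cells that have at least $s$ taxa and are flipped by none of these links. Then $x\notin Z$, and $|X\setminus Z|\le5r+2^{10}s\le6r$. Let $S_i$ be an end of $e_i$. Both ends of $e_i$ induce the bipartition $\{Z\cap S_i,\,Z\setminus S_i\}$ of $Z$.

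For $i\ne j$ we cannot have $Z\cap S_i\subseteq Z\cap S_j$. Otherwise $|S_i\setminus S_j|\le6r$, and the two sets would be within distance $12r$, contrary to the previous step. It follows that at most two links induce any one bipartition. If two do, then $Z\cap S_i=Z\setminus S_j$, which forces $n-2k\le6r$. So, for either value of $q$, three of the links induce distinct bipartitions; say they are $e_1,e_2,e_3$. These bipartitions are not a chain. For among three nested parts, two would have the form $Z\cap S_i$ or two the form $Z\setminus S_i$, giving an inclusion that we have excluded.

\smallskip\noindent{\em These bipartitions support all three topologies.} By Lemma~\ref{lem-chain}, $Z$ contains a triple each of whose elements is isolated by one of the three bipartitions. A bipartition isolates at most one element of a triple, so we may name the elements $a_1,a_2,a_3$ so that $e_i$ isolates $a_i$. The cells $A_1,A_2,A_3$ containing them are distinct and simple, and have size at least $s$. Since $e_i$ flips $x$, one of its two ends separates $\{x\}\cup A_i$ from the other two cells. By (i), $xA_1|A_2A_3$, $xA_2|A_1A_3$ and $xA_3|A_1A_2$ are all supported. This contradicts (\ref{eq-three}). \qed
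\end{proof}

\section{Finishing with trusted queries}

Without the table, $\Theta(n\log n)$ trusted queries are needed to find $T$. A table in which most answers may be wrong reduces this to $\Theta(n)$, and only a small part of it has to be read.

\begin{theorem}\label{thm-trusted}
Fix $p\in[1/2,2/3)$. There is a randomized algorithm that returns $T$ with high probability, makes at most $(3+o(1))n$ trusted queries, and runs in $O(n\,\mathrm{polylog}\,n)$ time. Any algorithm that succeeds with probability at least $1/2$ for all trees and error rules makes at least $2n-O(\log n)$ trusted queries in the worst case.
\end{theorem}

The lower bound is Theorem~\ref{thm-lower} with $L=1$. For the upper bound we use the {\em node queries} of~\cite{BT}: a quartet made of a new taxon and one taxon from each branch at a node tells us the branch in which the new taxon belongs. In a rooted tree, an outgroup represents the upper branch. All node queries below are trusted. We also use the fact that $t$ taxa can be added to a known phylogeny with $O(t\log n)$ trusted queries, in $O(n\log n)$ time~\cite{BFPO}.

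\subsection{Inserting into a convex tree}

\begin{lemma}\label{lem-insert}
Given a middle function on $m$ taxa and an outgroup, an unknown convex tree can be found with at most $3m$ trusted queries in expectation, at most $m^2$ in the worst case, and $O(m^3)$ other operations, including evaluations of middles.
\end{lemma}

\begin{proof}
Insert the taxa in random order. Let $x$ be the $i$th taxon, and let $T_i$ be the true tree on the first $i$. If $x$ is the middle of $\{a,x,b\}$ for earlier taxa $a,b$, then by convexity their lowest common ancestor is an ancestor of $x$ in $T_i$. Start at the lowest such node of $T_{i-1}$, or at the root if there is none. Descend by node queries until a query points upward or we reach a leaf, and attach $x$ just above the current node.

Let $v_1,v_2,\dots$ be the proper ancestors of $x$ in $T_i$, from the bottom up. Those in whose clusters $x$ is extreme form an initial segment $v_1,\dots,v_j$. We start at $v_{j+1}$ if it exists. So we query only nodes among $v_{j+1},\dots,v_2$ and the sibling of $x$, at most $j+1$ in all.

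Each of the $i-1$ internal nodes of $T_i$ has at most two extreme taxa in its cluster. Given the set of the first $i$ taxa, $x$ is uniform in it, so $E[j]\le2(i-1)/i<2$. \qed
\end{proof}

\subsection{Reaching nearly linear time}

We apply Lemma~\ref{lem-insert} only to sets of polylogarithmic size. Put $\lambda=\lceil\ln n\rceil$, $g=\lceil n/\lambda^4\rceil$, $h=\lambda^3$ and $\beta=3\lambda^5$.

\begin{proof}[of the upper bound in Theorem~\ref{thm-trusted}]
The algorithm has four steps.

\smallskip\noindent{\em Step 1: build a guide tree.} Using trusted queries, find the phylogeny $R$ of $g$ uniformly chosen taxa. The {\em bucket} of an edge of $R$ is the set of unsampled taxa that attach to that edge. A bucket is the difference of two sides of $T$ and avoids the sample. There are $O(n^2)$ such differences, and one of size at least $\beta$ avoids the sample with probability at most $e^{-\beta g/n}\le n^{-3}$. So we may assume that every bucket has fewer than $\beta$ taxa.

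Choose a side $P$ of $R$ with $s\le|P|<2s$, by repeatedly descending into the larger subtree. This choice does not depend on the table, so we may assume the conclusion of Lemma~\ref{lem-pool}. We use the middles defined by $P$, each of which takes $O(\log n)$ time to evaluate, and take an outgroup from $P$.

Call the edge of $R$ that cuts off $P$ the {\em root edge}. Let $R'$ consist of this edge and everything beyond it, directed away from $P$. For an edge $e$ of $R'$, let $\Gamma(e)$ be the set of all taxa that belong on or below $e$. This is a side of $T$ disjoint from $P$, so it is convex.

\smallskip\noindent{\em Step 2: route the other taxa.} Split $R'$ recursively at centroid nodes until only single edges remain. This gives a search tree with height $O(\log n)$ and fewer than $g$ internal nodes. Send all unsampled taxa down the search tree, as follows.

Suppose that a set $U$ reaches the search node for $v$, and that the edges below $v$ are $e_1$ and $e_2$. Route a uniformly random subset $D\subseteq U$ of size $\min(h,|U|)$ by node queries. Send any other $x\in U$ toward $e_i$ if it is the middle of a triple whose other two taxa lie in $D\cap\Gamma(e_i)$. If this holds for neither $i$, send $x$ to the part above $v$.

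By convexity, a taxon sent toward $e_i$ lies in $\Gamma(e_i)$. The only possible {\em mistake} is to send upward a taxon $x\in\Gamma(e_i)\setminus D$, and then $x$ is extreme in $(D\cup\{x\})\cap\Gamma(e_i)$. If $x$ is uniform in $U\setminus D$, then it is uniform in $D\cup\{x\}$ given that set. So it suffers a mistake with probability at most $4/(h+1)$. Summing over the levels, the expected number of mistakes is $O(n/\lambda^2)$. By Markov's inequality, we may assume there are at most $n/\lambda^{3/2}$.

\smallskip\noindent{\em Step 3: resolve each edge.} Let $U_e$ be the set of taxa routed to edge $e$. Set $U_e$ aside if $e$ is the root edge. Apart from taxa that suffered mistakes, this set comes from the buckets of the at most $4s$ edges of $R$ that are not below the root edge. For any other $e$ we have $U_e\subseteq\Gamma(e)$, and a taxon of $U_e$ that suffered no mistake is in the bucket of $e$. Set $U_e$ aside if $|U_e|>2\beta$; in that case most of its taxa suffered mistakes.

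For each remaining edge $e$, pick a sampled taxon $z$ below $e$. The rooted tree on $U_e\cup\{z\}$ is convex, because its clusters are restrictions of sides contained in $\Gamma(e)$. Find it by Lemma~\ref{lem-insert}.

In this tree, $z$ and the taxa that belong strictly below $e$ form a cluster. Follow the path from $z$ to the root, testing one taxon from each subtree hanging off the path with a node query at the lower end of $e$. Set these subtrees aside until one is found to lie in the bucket of $e$. Attach it and all later subtrees to $e$, in order. If the lower end of $e$ is a leaf, no tests are needed. We now have the true phylogeny on all taxa not set aside.

\smallskip\noindent{\em Step 4: repair.} Only $O(n/\lambda^{3/2})$ taxa have been set aside. Insert them using $O(\log n)$ trusted queries each.

\smallskip
The guide tree, the routing, the tests and the repairs use $O(g\lambda+gh+n/\lambda^{1/2})=o(n)$ trusted queries. Given the first two steps, the costs of the calls to Lemma~\ref{lem-insert} are independent. Each is at most $(2\beta+1)^2$, and their total has mean at most $3n+O(g)$. By Chebyshev's inequality, the total is at most $(3+o(1))n$ with high probability.

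Routing takes $O(nh^2\log^2n)$ time and Step 3 takes $O(n\beta^2\log n)$ time, and these dominate the other steps. Stopping the algorithm if it exceeds its time or query budget adds $o(1)$ to the failure probability. \qed
\end{proof}

\section{Conclusion}

When wrong answers may be biased, exact reconstruction from quartets ends at $p=1/2$. For fixed $p$ between $1/2$ and $2/3$, the worst-case ambiguity is asymptotically that of knowing only a circular order of the taxa, and a linear number of trusted queries removes it.

Two questions remain. The first is the constant for trusted queries, which we have placed between $2$ and $3$. The second concerns speed. Our bounds are asymptotic, and the exponent in Theorem~\ref{thm-main} grows as $p$ approaches $2/3$. We do not know whether a list of nearly optimal size can be described in the $O(n\log n)$ time that~\cite{BT} achieves for small $p$.

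\begin{thebibliography}{99}

\bibitem{ACLM} Arvanitakis, D., Chatziafratis, V., Luo, Y., Makarychev, K.: Optimal phylogenetic reconstruction from sampled quartets. arXiv:2604.17461 (2026)

\bibitem{BD89} Bandelt, H.-J., Dress, A.W.M.: Weak hierarchies associated with similarity measures: an additive clustering technique. Bull. Math. Biol. 51 (1989)

\bibitem{BD92} Bandelt, H.-J., Dress, A.W.M.: A canonical decomposition theory for metrics on a finite set. Adv. Math. 92 (1992)

\bibitem{BFPO} Brodal, G.S., Fagerberg, R., Pedersen, C.N.S., \"Ostlin, A.: The complexity of constructing evolutionary trees using experiments. In: ICALP (2001)

\bibitem{BT} Brown, D.G., Truszkowski, J.: Fast error-tolerant quartet phylogeny algorithms. arXiv:1010.1866 (2010)

\bibitem{BS} Bryant, D., Steel, M.: Constructing optimal trees from quartets. J. Algorithms 38 (2001)

\bibitem{CSV} Charikar, M., Steinhardt, J., Valiant, G.: Learning from untrusted data. In: STOC (2017)

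\bibitem{Dudley} Dudley, R.M.: Central limit theorems for empirical measures. Ann. Probab. 6 (1978)

\bibitem{EK} Emamjomeh-Zadeh, E., Kempe, D.: Adaptive hierarchical clustering using ordinal queries. In: SODA (2018). arXiv:1708.00149

\bibitem{GX} Gu, Y., Xu, Y.: Optimal bounds for noisy sorting. In: STOC (2023). arXiv:2302.12440

\bibitem{He} He, Y.-J., Huynh, T.N.D., Jansson, J., Sung, W.-K.: Inferring phylogenetic relationships avoiding forbidden rooted triplets. J. Bioinform. Comput. Biol. 4 (2006)

\bibitem{KLMZ} Kane, D.M., Lovett, S., Moran, S., Zhang, J.: Active classification with comparison queries. In: FOCS (2017)

\bibitem{KLW} Kannan, S.K., Lawler, E.L., Warnow, T.J.: Determining the evolutionary tree using experiments. J. Algorithms 21, 26--50 (1996)

\bibitem{Menger} Menger, K.: Untersuchungen \"uber allgemeine Metrik. Math. Ann. 100 (1928)

\bibitem{RR} Richmond, B., Richmond, T.: Metric spaces in which all triangles are degenerate. Amer. Math. Monthly 104 (1997)

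\bibitem{Sauer} Sauer, N.: On the density of families of sets. J. Combin. Theory Ser. A 13 (1972)

\bibitem{Seidel} Seidel, R.: Backwards analysis of randomized geometric algorithms. In: New Trends in Discrete and Computational Geometry. Springer (1993)

\bibitem{Wu} Wu, G., Kao, M.-Y., Lin, G., You, J.-H.: Reconstructing phylogenies from noisy quartets in polynomial time with a high success probability. Algorithms Mol. Biol. 3 (2008)

\end{thebibliography}
\end{document}
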